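\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\gk}{\operatorname{gk}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\mul}{\mu_{\rm low}}

\title{On the Exact Structural Controllability Index of Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note determines the structural controllability index (SCOI) of directed Erd\H{o}s--R\'enyi networks with few inputs. Zhang, Cheng, Luo and Xia gave an efficiently computable lower bound for the SCOI and suggested, from simulations, that it is usually exact. We prove that it is exact with probability tending to one, for \emph{every} edge probability $p=p(n)$, provided that the $n$-node network has at most $n^{\varepsilon}$ dedicated inputs, $\varepsilon=10^{-4}$, placed independently of its edges. Structural controllability is not assumed. In the same setting we obtain a closed formula for the generic reachable dimension at every horizon. Some restriction on the number of inputs is necessary: for $p=1/n$ and $\lfloor n^{1/3}\rfloor$ inputs, the SCOI exceeds the bound by at least five percent with probability bounded away from zero. The dual statements hold for the structural observability index.
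\end{abstract}

\section{Introduction}

For a large network, the time that control takes matters as much as the possibility of control. Consider the system
\[
x(t+1)=\tilde Ax(t)+\tilde Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m .
\]
The states reachable from the origin in $k$ steps form the column space of $\cC_k=[\tilde B,\tilde A\tilde B,\dots,\tilde A^{k-1}\tilde B]$. The controllability index is the first $k$ at which this space is as large as it will ever be. If only the zero pattern $(A,B)$ is prescribed, almost all realizations have the same index. This is the structural controllability index (SCOI), denoted by $\mu$ \cite{Mor,ZCLX}.

Graph-theoretic formulas for $\mu$ were proposed in \cite{SD,PPBP}, and both were refuted by Zhang, Cheng, Luo and Xia \cite{ZCLX}. These authors introduced a lower bound $\mul$, which is defined by linkings in the dynamic graph and is computable by network flows. The terms that linkings contribute to a determinant can cancel, as Poljak had shown \cite{Pol92}. It was argued in \cite{ZCLX} that this is rare, so that $\mu=\mul$ for most systems. The evidence consisted of simulations on directed Erd\H{o}s--R\'enyi graphs with $p=\log n/n$, $n\le 50$ and $2\le m\le5$.

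Han, Cheng and Zhang \cite{HCZ} have since determined the best index attainable when $B$ may be designed freely. Their construction does not apply to prescribed dedicated inputs. Work on random structures has addressed the number of driver nodes \cite{LSB}, controllability of random adjacency matrices \cite{LO} and structural diagonalizability \cite{ZHXL}. We know of no earlier result that determines the multi-input index of sparse random networks.

Here we prove that $\mu=\mul$ with high probability at every edge density, as long as $m\le n^{\varepsilon}$ with $\varepsilon=10^{-4}$ (Theorem~\ref{main}). More precisely, the inputs from which a cycle can be reached share the work as evenly as arithmetic permits: their controllability indices differ by at most one. We also show that the assertion becomes false if $m$ is unrestricted (Theorem~\ref{fail}).

The main difficulty lies in sparse networks, which are far from controllable. Their reachable dimension is the optimum of a covering problem, and an exact result cannot afford to lose one covered node. Adding random edges changes that optimum. Joining cycles into paths loses nodes, and results on long cycles such as \cite{AF} do not control this loss exactly. We instead condition on an optimal dual solution of the covering problem, show that enough randomness survives, and remove the final imbalance algebraically. Three ideas are borrowed: the link between optimal assignments and random permutations from Karp \cite{Karp}, conditioning on the solution of a random linear program from \cite{DFM}, and the reservation of an absorbing structure from \cite{RRS}.

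\section{Preliminaries}

Let $G$ be a digraph on $X=[n]$, possibly with self-loops. Its structured matrix $A$ has a free entry $A_{ji}$ for each edge $(i,j)$. The inputs are dedicated. We identify them with the nodes $S=[m]$ on which they act, and take $B=[e_1,\dots,e_m]$. The $j$th entry of $A^te_a$ is the total weight of the walks with $t$ edges from $a$ to $j$. Paths have no repeated nodes, and ``disjoint'' means ``node-disjoint''.

We write $\gk$ for generic rank and put $r=r(G)=\gk\cC_n$. Thus $\mu$ is the least $k$ with $\gk\cC_k=r$. Columns $A^te_a$ that are generically independent for a subgraph are also generically independent for $G$, since the other weights may be set to zero.

A \emph{linking} in the dynamic graph $\cD_k$ of \cite{ZCLX} amounts to a family of walks in $G$ with the following properties. Each walk starts in $S$ and has fewer than $k$ edges. When the walks are timed to end simultaneously, no two occupy the same node at the same time. Let $d(\cD_k)$ be the largest size of a linking. Then $\mul$ is the least $k$ with $d(\cD_k)=d(\cD_n)$.

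A \emph{stem} is a path that starts in $S$; it may consist of one node. A \emph{cover} is a family of disjoint stems and cycles in which every input starts a stem. Any family of disjoint stems and cycles becomes a cover after cutting it in front of the inputs and adding one-node stems.

\begin{lemma}[\cite{Hos,Pol90,MP}]\label{known}
We have $\gk\cC_k\le d(\cD_k)$ for $k\in[n]$, and $r=d(\cD_n)$. Moreover, $r$ is the largest number of nodes in a cover whose nodes are all reachable from $S$.
\end{lemma}

\begin{definition}
An input is \emph{long} if some cycle is reachable from it, and \emph{short} otherwise. Let $q$ be the number of long inputs and $S_0$ the set of short ones. For $b\in S_0$, let $h_b$ be the number of nodes on a longest path from $b$.
\end{definition}

A linking has at most $k$ walks from each input, and at most $h_b$ from a short input $b$. Hence every digraph satisfies
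\begin{equation}\label{upper}
\gk\cC_k\ \le\ d(\cD_k)\ \le\ \min\Big\{r,\ qk+\sum_{b\in S_0}\min(k,h_b)\Big\}.
\end{equation}

In the random digraph $G(n,p)$, each of the $n^2$ ordered pairs is an edge independently with probability $p$. By symmetry, taking $S=[m]$ is equivalent to choosing the actuated nodes in any way that is independent of the edges. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$. We assume that $n$ is large and omit immaterial rounding.

\section{Exact index of random networks}

\begin{theorem}\label{main}
Let $\varepsilon=10^{-4}$, $1\le m\le n^\varepsilon$, and let $p=p(n)\in[0,1]$ be arbitrary. For $G=G(n,p)$, w.h.p.\ both inequalities in \eqref{upper} are equalities for all $k\in[n]$, and
\[
\mu=\mul=
\begin{cases}
\big\lceil \big(r-\sum_{b\in S_0}h_b\big)/q\big\rceil,& q\ge1,\\[2pt]
\max_{b\in S_0}h_b,& q=0.
\end{cases}
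\]
\end{theorem}

The proof sets aside one cycle of a maximum cover. The rest of the cover is divided almost evenly among the long inputs. The reserved cycle is then shared so as to make the division exact. We start with this last step, which is deterministic.

\subsection{Sharing a cycle among the inputs}

Let $R$ be a digraph with input set $S$, and fix a generic realization $A_R$ with positive weights. Let $\omega_a$, $a\in S$, be real numbers with distinct fractional parts. As in the classical selection procedure \cite{Popov}, scan the columns $A_R^te_a$ in increasing order of $t+\omega_a$, and keep those that are independent of the earlier ones. If $A_R^te_a$ is rejected, multiplication by $A_R$ shows that $A_R^{t+1}e_a$ is rejected too. So the kept columns are those with $t<k_a$, for certain \emph{scan lengths} $k_a$ whose sum is $r(R)$.

Let $C$ be a cycle with node set $\mathbb Z_\ell$ and edges $(y,y+1)$. A \emph{cyclic cactus} on $C$ is obtained by repeatedly adding a new cycle, together with a path to it from an existing node. The interior nodes of this path are new and lie off the new cycle.

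\begin{lemma}\label{absorb}
Let $R'$ be a cyclic cactus on $C$, disjoint from $R$, whose added cycles have total length $\beta$. Assume that every node of $R'$ is within distance $3\ell$ from every node of $C$. Let $1\le q\le m$, and assume the following for all $a\in[q]$.
\begin{enumerate}
\item[(i)] $R$ contains a path $z_a=v^a_0,v^a_1,\dots,v^a_{22\ell}$. These $q$ paths are disjoint, and each $v_i^a$ with $i\ge1$ is a non-input of in-degree one.
\item[(ii)] $\omega_a+\dist_R(a,z_a)<\omega_b+\dist_R(b,z_a)$ for all $b\in S\setminus\{a\}$.
\item[(iii)] $\dist_R(a,z_a)\le\ell/4$ and $k_a\ge20\ell$. Also $|\omega_b|\le\ell/4$ and $k_b\le k_a+\ell/4$ for all $b\in S$.
\end{enumerate}
Let $\ell_1,\dots,\ell_q\ge0$ be integers with sum $\ell$. Put $K_1=k_1+\ell_1+\beta$, $K_a=k_a+\ell_a$ for $2\le a\le q$, and $K_a=k_a$ for $a>q$.

Then there are residues $\phi_a\in\mathbb Z_\ell$ with the following property. For each $a\in[q]$, add to $R\cup R'$ a shortcut $(v^a_{x_a},v^a_{x_a'})$ and an entry edge $(v^a_{x_a''},y_a)$ with $y_a\in C$, where
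\begin{gather*}
x_1\in[0,\ell),\qquad x_a\in[10\ell,11\ell)\ \ (a\ge2),\qquad x_a'\in[20\ell,21\ell),\qquad x_a''\in[21\ell,22\ell),\\
x_a'-x_a+y_a-x_a''\equiv\phi_a \pmod\ell .
\end{gather*}
In the resulting digraph, the columns $A^te_a$ with $a\in S$ and $t<K_a$ are generically independent.
\end{lemma}

\begin{proof}
Put $\delta_a=\dist_R(a,z_a)+x_a+x_a''-x_a'+2$ and $\tau_a=k_a-\delta_a$. Then $y_a+\tau_a\equiv\phi_a+k_a-\dist_R(a,z_a)-2$. Choose $\phi_a$ so that
\begin{equation}\label{tile}
y_a+\tau_a\equiv \ell_1+\dots+\ell_{a-1}\pmod \ell .
\end{equation}
By (iii), $\tau_a\ge6\ell$ for all $a\in[q]$, and $\tau_1\ge\tau_a+6\ell$ for $a\ge2$.

\emph{Step 1.} We find a positive realization $A'$ of $R'$ for which the vectors
\begin{equation}\label{block}
(A')^je_{y_a},\qquad a\in[q],\quad \tau_a\le j<\tau_a+K_a-k_a,
\end{equation}
form a nonsingular matrix on the rows of the cycles of $R'$. We use induction on the number of added cycles. If $R'=C$, take unit weights. By \eqref{tile}, the vectors are then the $\ell$ unit vectors.

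Now add a cycle $C'$, entered at a node $v$. Give the connecting path unit weights and the edges of $C'$ weight $\lambda$. The old rows do not change, and input $1$ gains $|C'|$ columns. On the rows of $C'$, the vector $(A')^je_{y_a}$ is a polynomial in $\lambda$ of degree $j-\dist(y_a,v)\in[j-3\ell,j]$. Its leading coefficient is a positive multiple of the unit vector of the node that many steps after $v$. Hence the new columns have higher degree than all other columns, and their leading coefficients are independent. The Laplace expansion along the rows of $C'$ therefore has a unique term of highest degree, whose cofactor is the old determinant. A large $\lambda$ completes the induction.

\emph{Step 2.} Let $\lambda\to\infty$ be a new parameter. Use $A_R$ on $R$ and $\lambda A'$ on $R'$. Give each shortcut the weight $\lambda^{-\ell}$, and give the $a$th entry edge the weight $\lambda^{\omega_a+\delta_a+\ell}$.

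Consider a walk with $t$ edges from an input $b$ through the $a$th entry edge. Let $c$ be its number of edges up to and including that entry edge, plus $\ell$ for each use of a shortcut. The walk carries the factor $\lambda^{t+\omega_a+\delta_a+\ell-c}$. By (i) it visits $z_a$. The part up to its last visit contributes at least $\dist_R(b,z_a)$ to $c$ if it uses no shortcut, and more than $\ell$ otherwise. The remaining part is cheapest when it uses the $a$th shortcut, because $x_a'-x_a>\ell+1$. By (ii) and (iii),
\[
\omega_b+c\ \ge\ \omega_a+\delta_a+\ell .
\]
Equality holds exactly when $b=a$ and the walk follows a shortest path of $R$ to $z_a$ and then takes the shortcut on its way to the entry edge.

Consequently, the $R'$-part of every column $A^te_b$ is $O(\lambda^{t+\omega_b})$. For $a\in[q]$ and $t\ge k_a$, the $R'$-part of $A^te_a$ equals
\[
\lambda^{t+\omega_a}\big(c_a(A')^{t-\delta_a}e_{y_a}+o(1)\big),\qquad c_a>0 .
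\]
The $R$-part of $A^te_b$ is $A_R^te_b+O(\lambda^{-\ell})$.

For $k_a\le t<K_a$, the vector $A_R^te_a$ is a combination of columns kept earlier in the scan. Subtract the same combination from $A^te_a$. Its $R$-part becomes $O(\lambda^{-\ell})$, and the leading term of its $R'$-part is unchanged. Put $\kappa=\max_b(k_b+\omega_b)$. Multiply the rows of $R'$ by $\lambda^{-\kappa}$, and multiply each modified column by $\lambda^{\kappa-t-\omega_a}$. The last exponent is at most $3\ell/4$ by (iii).

The matrix now converges to a block diagonal matrix. One block consists of the kept columns of $R$, and the other of positive multiples of the vectors \eqref{block}. Both have full column rank.
\end{proof}

\subsection{Neighborhoods and expansion}

For the rest of this section, put
\[
g=n^\varepsilon,\qquad T=g^{160},\qquad L=g^{37},\qquad \Lambda=n^{0.95},
\]
so that $m\le g$. All estimates are uniform in $p$. The \emph{ball} of radius $j$ about $a$ is the set of nodes at distance at most $j$ from $a$. Let $N_a$ be the largest ball about the input $a$ that has fewer than $T$ nodes.

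\begin{lemma}\label{local}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] The sets $N_a$ are disjoint, and every input that reaches fewer than $T$ nodes is short.
\item[(b)] If $np\le1+g^{-2}$, every input reaches fewer than $T$ nodes.
\item[(c)] If $np\ge1+g^{-2}$, there is a cycle with at least $n/g^5$ nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $N_a$ is determined by the out-edges of its own nodes. Resample these edges to obtain a copy $G'$ of $G(n,p)$ that is independent of $N_a$. If $N_b(G')$ misses $N_a$, then it equals $N_b$. By symmetry, the two independent sets meet with probability $O(T^2/n)$, and $m^2T^2/n\to0$.

If $np\ge2T$, w.h.p.\ every input has at least $T$ out-neighbors. Otherwise, explore from an input, querying only edges to undiscovered nodes. If the search ends with fewer than $T$ nodes, they span a non-tree edge with probability at most $T^2p\le2T^3/n$. Finally, $mT^3/n\to0$.

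(b) Put $\xi=g^{-2}$. The search is dominated by a branching process with offspring distribution $\mathrm{Bin}(n,(1+\xi)/n)$. This process survives with probability $O(\xi)$ and has mean size $O(1/\xi)$ given extinction. It thus reaches size $T$ with probability $O(\xi+1/(\xi T))=o(1/m)$.

(c) We follow the depth-first search argument of \cite{KS}, with edge probability $(1+\xi/2)/n$. W.h.p.\ the search visits $j=(1+\xi/3)\xi n/10$ nodes within its first $\xi n^2/10$ queries. At that moment, all pairs from a finished node to an unvisited node have been queried. Since $(j-\xi^2n/100)(n-j)>\xi n^2/10$, the stack is a path with at least $\xi^2n/100$ nodes. Now add edges independently with probability $\xi/(2n)$. Since $\xi^5n\to\infty$, w.h.p.\ one of them goes from the last third of the path to the first third.
\end{proof}

Until the proof of Theorem~\ref{main}, assume $np\ge1+g^{-2}$. For $W\subseteq X$, let $\partial W$ be the set of out-neighbors of $W$ that lie outside $W$.

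\begin{lemma}\label{expand}
W.h.p.\ the following holds for all covers $M$, all sets $W'\subseteq W\subseteq X$ and all integers $s\ge\max(m,|\partial W|)$. Suppose that all but at most $3s$ nodes of $W'$ have an in-neighbor in $W'$, and that $w$ nodes of $M$ lie outside $W\cup\partial W$. Then
\[
|W'|\,w\,\max(|W'|,w)\le 4000\,s\,n^2\log n .
\]
\end{lemma}

\begin{proof}
Put $F=\partial W$ and work in $G-F$. Let $W_1\subseteq W$ be the set reachable from $W'$. Let $W_2$ be the set from which one of the $w$ nodes is reachable. These sets are disjoint, no edge of $G-F$ leaves $W_1$, and none enters $W_2$.

At most $s$ edges of $M$ leave $W$, so at most $s+m\le2s$ enter it. Hence, with at most $4s$ exceptions in each set, the nodes of $W_1$ have an in-neighbor in $W_1$ and those of $W_2$ have an out-neighbor in $W_2$. It suffices to exclude such triples $(F,W_1,W_2)$ when the sizes $w_i=|W_i|$ satisfy $w_1w_2\max(w_1,w_2)>4000sn^2\log n$.

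Fix $s,w_1,w_2$, and put $x=(1-p)^{w_1/2}$ and $y=(1-p)^{w_2/2}$. There are at most $(n+1)^{12s}$ choices for $F$ and the two exceptional sets. Assign each of the remaining $n'\ge n/2$ nodes to $W_1$, to $W_2$, or to neither. The required event for such a node has probability $1-x^2$, $1-y^2$ or $x^2y^2$, respectively. The absence of edges from $W_1$ to $W_2$ has probability $y^{w_1}x^{w_2}$. All these events involve disjoint sets of pairs. Distributing the last factor over the nodes and summing over assignments gives at most
\[
\big((1-x^2)y+(1-y^2)x+x^2y^2\big)^{n'}=\big(1-(1-x)(1-y)(1-xy)\big)^{n'} .
\]
Since $np\ge1$, we have $1-x\ge w_1/(3n)$ and $1-y\ge w_2/(3n)$. Also $1-xy\ge\max(1-x,1-y)$. So the displayed quantity is at most $n^{-72s}$, and a union bound finishes the proof.
\end{proof}

\subsection{The structure of a maximum cover}

We generate $G$ in a way that separates the two ends of its edges. Call the elements of $X$ \emph{tails}, and take a set $Y$ of $n-m$ \emph{heads}. Each pair in $X\times Y$ carries a red link with probability $p/100$. Independently, it carries a blue link with the probability that makes the chance of at least one link equal to $p$. Let $\sigma:Y\to X\setminus S$ be an independent uniform bijection. A colored link $(i,y)$ becomes the edge $(i,\sigma(y))$. Edges into $S$ are sampled separately.

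Add an \emph{idle} link $(\sigma(y),y)$ for each head $y$. Give blue, red and idle links the costs $0$, $1/(10n)$ and $1$. A matching that saturates $Y$ describes a cover, whose uncovered nodes are those matched by idle links. A matching of minimum cost thus gives a cover with the most nodes, reachable or not, and among these it has the fewest red links. The dual program is
\[
\max\ \sum_{y\in Y}\rho_y-\sum_{i\in X}\pi_i\qquad\text{subject to}\qquad \pi\ge0,\quad \rho_y-\pi_i\le\text{cost of each link }(i,y).
\]
Optimal solutions are nonnegative. Take the lexicographically smallest one, and call its coordinates \emph{potentials}. By complementary slackness, we can select an optimal matching by a fixed rule that sees only the potentials and the tight links. Let $M$ be the resulting cover and $n_*$ its number of nodes. A \emph{stretch} is a path contained in $M$.

By convexity, being the lexicographically smallest optimum is a local property. This gives the following principle.

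\medskip
\noindent\textbf{Stability.} \emph{Adding or deleting links whose dual constraints hold strictly changes neither the potentials nor the selected matching.}
\medskip

By Lemma~\ref{local}(c), w.h.p.\ $n_*\ge n/g^5$. Given $G$, each edge into $X\setminus S$ lacks a blue link independently with probability at most $1/100$. Comparison with a maximum cover chosen from $G$ alone shows that w.h.p.\ $M$ uses at most $0.02n_*$ red links.

Let $\vartheta$ be the smallest number such that at least $0.1n_*$ nodes of $M$ have $\pi_i\le\vartheta$. Define
\[
I=\{i\in M:\pi_i\ge\vartheta\},\qquad J_0=\{i\in M:\pi_i\le\vartheta,\ \text{the tail $i$ is matched by a blue link}\}.
\]
Then $|I|\ge0.9n_*$, and w.h.p.\ $|J_0|\ge0.07n_*$.

Every component of the graph of tight links contains a tail with $\pi_i=0$. Otherwise all its tails would be matched, and lowering all its potentials slightly would give a lexicographically smaller optimum. So each potential is a signed sum of fewer than $2n$ costs, and lies within $1/5$ of an integer in $[0,2n]$. Let $\bar\pi_i$ and $\bar\rho_j$ be the integers nearest to $\pi_i$ and $\rho_{\sigma^{-1}(j)}$. For $j\notin S$,
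\begin{equation}\label{levels}
\begin{aligned}
&\bar\rho_j\le\bar\pi_i\ \text{ for every edge $(i,j)$, with equality on the edges of $M$},\\
&\bar\rho_j\le\bar\pi_j+1,\ \text{ with equality if $j\notin M$}.
\end{aligned}
\end{equation}
Call $\bar\pi_i$ the \emph{level} of $i$. Along $M$, the level drops by at most one per step. For an integer $\theta$, let $X_\theta$ be the set of nodes of $M$ at level $\theta$, and put
\[
Z_\theta=\{j\notin S:\bar\rho_j\le\theta\le\bar\pi_j\},\qquad U_\theta=Z_\theta\cap Z_{\theta+1}.
\]
Both sets lie in $M$. From one node of $U_\theta$ to the next along $M$, the level passes through $\theta+1$ and $\theta$. Also, after a node of level $\theta$, the next node of level at least $\theta$ lies in $Z_\theta$. So if $M$ is cut in front of every node of $Z_\theta$, each resulting path has at most one node of level $\theta$, and uncut cycles have none. Therefore
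\begin{equation}\label{count}
|X_\theta|,\,|X_{\theta+1}|\ge|U_\theta|-m,\qquad |Z_\theta|\ge|X_\theta|-m .
\end{equation}

\paragraph{Regluing at level $\theta$.}
An idle link between any head in $\sigma^{-1}(Z_\theta)$ and any tail in $Z_\theta$ satisfies its constraint strictly. Condition on the colored links, the edges into $S$, the potentials, the set $Z_\theta$, and $\sigma$ outside $\sigma^{-1}(Z_\theta)$. By stability, the rest of $\sigma$ is uniform and the matching is fixed. In particular, the paths obtained by cutting $M$ at $Z_\theta$ are fixed.

Each of these paths, unless it ends a stem, \emph{points to} the head matched to its last node. The stems that meet $Z_\theta$ supply equally many first and last paths. By a fixed rule, formally append one such first path to each such last path, and call the junction a \emph{joint}. We obtain $|Z_\theta|$ \emph{segments}, each starting in $Z_\theta$ and pointing to a head.

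Let $\psi$ send a segment that points to $y$ to the segment that starts at $\sigma(y)$. Then $\psi$ is a uniform random permutation of the segments. The nodes of $Z_\theta$ in any stretch start consecutive segments of one cycle of $\psi$.

\medskip
Let $n_\theta$ be the number of nodes of $M$ at levels at most $\theta$. Let $\theta_0$ be the least $\theta$ with $n_\theta\ge n_*/2$, and put $Z=Z_{\theta_0}$.

\begin{lemma}\label{mix}
W.h.p.\ $|Z|\ge n/g^{17}$, and all but $2\sqrt n$ nodes of $M$ lie in at most $g^{13}$ of its components. Moreover, for every stretch $Q$ and every $E\in\{M,I,J_0\}$, viewed as node sets,
\begin{equation}\label{disc}
\Big|\,|Q\cap E|-|E|\,\frac{|Q\cap Z|}{|Z|}\Big|\le n^{0.51}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\Delta=\sqrt n\log n$ and $f_\theta=|Q\cap Z_\theta|/|Z_\theta|$, with $f_\theta=0$ if $Z_\theta$ is empty. Fix $\theta$ and reglue. Write each cycle of $\psi$ with its largest element first, and list the cycles in increasing order of these elements. The resulting sequence is uniformly random. Any run of consecutive segments in a cycle is a union of at most two of its intervals.

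Membership in $U_\theta$ is a property of the segment that a node starts, and membership in $U_{\theta-1}$ is a property of the preceding segment. Each path of the cut cover contains at most one node of $E\cap X_\theta$, and at most $m$ of these paths start outside $Z_\theta$. Apply Hoeffding's inequality for sampling without replacement \cite{Hoe} to all intervals of the sequence. With failure probability $n^{-\omega(1)}$, every stretch satisfies
\begin{equation}\label{onelevel}
\big|\,|Q\cap V|-f_\theta|V|\,\big|\le\Delta\qquad\text{for }V\in\{U_{\theta-1},\,U_\theta,\,E\cap X_\theta\}.
\end{equation}
With the same failure probability, $\psi$ has at most $\log^2n$ cycles, so at most $\log^2n$ cycles of $M$ meet $X_\theta$. We may therefore assume both statements for all $\theta$.

Put $\nu_\theta=\min(n_\theta,n_*-n_\theta)$, and call $\theta$ \emph{central} if $\nu_\theta\ge\sqrt n$. For central $\theta$, take $W=\{i\in X:\bar\pi_i\le\theta\}$, $W'=W\cap M$ and $s=|U_\theta|+m$. By \eqref{levels}, $\partial W\subseteq U_\theta\cup S$. At most $2s$ edges of $M$ enter $W$, so Lemma~\ref{expand} applies, with $w\ge n_*-n_\theta-s$. It shows that either $s\ge\nu_\theta/2$ or $\nu_\theta n_*^2/16\le4000sn^2\log n$. In both cases
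\begin{equation}\label{cut}
|U_\theta|-m\ge\nu_\theta/g^{11}.
\end{equation}

By \eqref{count} and \eqref{cut}, the smaller side of a central cut grows by a factor of at least $1+g^{-11}$ when the cut moves one level towards the larger side. Hence there is an interval $\Theta\ni\theta_0$ of at most $g^{12}$ levels that contains all but $2\sqrt n$ nodes of $M$, and whose internal cuts are all central. At most $m+g^{12}\log^2n\le g^{13}$ components of $M$ meet these levels.

One of $|X_{\theta_0}|$, $\nu_{\theta_0-1}$ and $\nu_{\theta_0}$ is at least $n_*/3$. Since $Z\supseteq U_{\theta_0-1}\cup U_{\theta_0}$, inequalities \eqref{count} and \eqref{cut} give $|Z|\ge n/g^{17}$.

Finally, apply \eqref{onelevel} to $U_\theta$ at both levels $\theta$ and $\theta+1$. For central $\theta$ this gives $|f_\theta-f_{\theta+1}|\le2\Delta g^{11}/\nu_\theta$. Telescoping,
\[
\sum_{\theta\in\Theta}|X_\theta|\,|f_\theta-f_{\theta_0}|\le\sum_{\theta,\,\theta+1\in\Theta}\nu_\theta|f_\theta-f_{\theta+1}|\le2\Delta g^{23}.
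\]
Summing \eqref{onelevel} for $V=E\cap X_\theta$ over $\Theta$ bounds the left side of \eqref{disc} by $2\Delta g^{23}+\Delta g^{12}+2\sqrt n\le n^{0.51}$.
\end{proof}

\begin{lemma}\label{chords}
W.h.p.\ the following holds for every $\ell\ge n^{0.8}$ and all stretches $Q_i$ with $\ell$ nodes, each numbered $0,\dots,\ell-1$ in order.
\begin{enumerate}
\item[(a)] There is an edge from $Q_1$ to $Q_2$.
\item[(b)] If $Q_1\cap Q_3=\emptyset$, then for every $\phi\in\mathbb Z_\ell$ there are edges from $x\in Q_1$ to $x'\in Q_2$ and from $x''\in Q_3$ to $y\in Q_4$ with $x'-x+y-x''\equiv\phi\pmod\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ be the set of successors of $J_0$ along $M$. The heads of $J$ have potential at most $\vartheta$. So any red link from $I$ to such a head satisfies its constraint strictly. Condition on the potentials, the matching, and all random choices except these red links. By stability, they remain independent with probability $p/100\ge1/(100n)$.

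Property \eqref{disc} is determined by the conditioning. It implies that each $Q_i$ has at least $0.89\ell$ nodes in $I$ and at least $0.06\ell$ in $J$. Call $u\in\mathbb Z_\ell$ \emph{good} for $(Q_1,Q_2)$ if, for at least half of the nodes $x'\in J\cap Q_2$, the node $x'-u$ of $Q_1$ lies in $I$. By Markov's inequality, at most $0.22\ell$ residues are not good. For good $u$, a red edge from $I\cap Q_1$ to $J\cap Q_2$ with $x'-x\equiv u$ exists with probability at least $10^{-4}n^{-0.2}$.

For at least $\ell/2$ residues $u$, both $u$ is good for $(Q_1,Q_2)$ and $\phi-u$ is good for $(Q_3,Q_4)$. All the corresponding events involve disjoint sets of pairs. Thus (a) and (b) each fail with probability $\exp(-\Omega(n^{0.4}))$. There are only polynomially many choices of the stretches and of $\phi$.
\end{proof}

\subsection{Connecting the inputs to the cover}

Let $S'$ be the set of inputs from which $Z$ is reachable.

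\begin{lemma}\label{access}
W.h.p.\ every input outside $S'$ reaches fewer than $T$ nodes, and the following objects exist.
\begin{enumerate}
\item[(a)] Disjoint paths $P_a$, $a\in S'$, from $a$ to a node $z_a\in Z$, each with at most $L$ nodes.
\item[(b)] Disjoint stretches $\Pi_a$ with $\Lambda$ nodes, starting at $z_a$, whose other nodes lie on no path $P_b$.
\item[(c)] Numbers $\omega_a\equiv a/(m+1)\pmod 1$ with $|\omega_a|\le L$ such that, in the digraph $M^+=M\cup\bigcup_aP_a$,
\[
\omega_a+\dist(a,z_a)<\omega_b+\dist(b,z_a)\qquad\text{for distinct }a,b\in S'.
\]
\item[(d)] A cycle $C$ of $M$, of length $\ell\in[n^{0.85},n^{0.9}]$, disjoint from all $P_a$ and $\Pi_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: short paths to $Z$.} Let $a\notin F$ and $|F|\le g^{120}$, and let $W_j$ be the ball of radius $j$ about $a$ in $G-F$. Suppose $W_{j+1}$ misses $Z$. Apply Lemma~\ref{expand} with $W=W'=W_j$ and $s=m+|F|+|W_{j+1}\setminus W_j|$. Here $w\ge|Z|/2$, so $s\ge2|W_j|/g^{35}$. Thus, until $Z$ is reached,
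\begin{equation}\label{grow}
|W_j|\ge g^{35}(m+|F|)\quad\Longrightarrow\quad|W_{j+1}|\ge(1+g^{-35})|W_j| .
\end{equation}
Taking $F=\emptyset$ proves the first assertion, and shows that $\dist(a,Z)\le2g^{36}$ for $a\in S'$.

For $a\in S'$, let $\varrho_a$ be the largest radius, not exceeding $\dist(a,Z)$, for which the ball about $a$ has fewer than $T$ nodes. Call this ball $N_a'$, so that $N_a'\subseteq N_a$. Suppose $F$ misses $N_a'$. Then either $N_a'$ meets $Z$, or $|W_{\varrho_a+1}|\ge T-|F|$ and \eqref{grow} applies. In both cases, a shortest path from $a$ to $Z$ in $G-F$ has at most $L$ nodes. It reaches each of its nodes in $N_a'$ within $\varrho_a$ steps.

We can therefore choose successively $g^{80}$ such paths, not necessarily distinct, that are disjoint outside $N_a'$. Pick one of them, $P_a$, uniformly and independently for each $a$. Let $P_b^*$ be the set of nodes that lie on $P_b$ or at most $2L$ steps after it along $M$. For $a\ne b$, the set $P_a\setminus N_a'$ meets $P_b^*$ with probability at most $3L^2/g^{80}=3g^{-6}$. So some choice satisfies
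\begin{equation}\label{sep}
P_a\cap P_b^*\subseteq N_a'\qquad\text{for all }a\ne b .
\end{equation}
Since the balls are disjoint, so are the chosen paths. Put $\omega_a=-\varrho_a+a/(m+1)$.

\emph{Step 2: direct walks.} Call a walk \emph{direct} if only its last node lies in $Z$. We claim that (c) holds when distances are measured along direct walks of $M^+$; write $\dist'$ for these distances. Otherwise, some direct walk from $b\ne a$ to $z_a$ has length
\[
j\le\dist'(a,z_a)-\varrho_a+\varrho_b\le2L .
\]
After its last visit to a chosen path other than $P_a$, this walk follows $M$ until it meets $P_a$ at a node $v$. By \eqref{sep}, $v\in N_a'$, and hence $v\notin N_b'$. The walk thus takes more than $\varrho_b$ steps to reach $v$, whereas $P_a$ takes at most $\varrho_a$. Replacing its initial part by that of $P_a$ gives a direct walk from $a$ of length less than $\dist'(a,z_a)$, a contradiction.

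\emph{Step 3: regluing.} Reglue at level $\theta_0$. Identify the end of a direct walk by its head. Then $S'$, the direct walks from inputs, and their disjointness are all unaffected by regluing. So we may choose, by a rule depending only on the conditioning, a family of direct paths satisfying (a) and numbers $\omega_a$ satisfying (c) for $\dist'$. Steps 1 and 2 show that w.h.p.\ such a choice exists.

Mark every segment that has a joint, contains a non-final node of some $P_a$, or points to the final head of some $P_a$. At most $2g^{38}$ segments are marked. Expose $\psi$ step by step from each of them. Except with probability
\[
O(g^{76}\Lambda/|Z|)=O(g^{93}n^{-0.05})=o(1),
\]
every marked segment is followed by $\Lambda$ unmarked ones. These runs are disjoint and have no joints, which gives (b).

Now take a walk in $M^+$ from an input in $S'$. Its first node in $Z$ starts the run after a marked segment. If the walk continues, it must follow that run, and it needs at least $\Lambda>3L$ steps to arrive at any $z_a$. So walks that are not direct cannot violate (c).

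The number of cycles of $\psi$ with length in $[n^{0.85},n^{0.86}]$ has mean tending to infinity and variance at most its mean. W.h.p.\ there is such a cycle. It is shorter than $\Lambda$, so it has no marked segment. It therefore gives a cycle $C$ of $M$ that is disjoint from the $P_a$ and $\Pi_a$. By \eqref{disc}, its length is at most $g^{17}n^{0.86}+n^{0.51}\le n^{0.9}$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Assume the conclusions of the preceding lemmas. Suppose first that every input reaches fewer than $T$ nodes. By Lemma~\ref{local}(a), all inputs are short and their longest paths are disjoint. These paths give $\gk\cC_k\ge\sum_b\min(k,h_b)$, as required.

We may thus assume $np\ge1+g^{-2}$ and $S'\ne\emptyset$. Each $a\in S'$ reaches $C$ through $\Pi_a$, by Lemma~\ref{chords}(a). The other inputs reach fewer than $T$ nodes. So $S'$ is the set of long inputs. Put $\omega_b=b/(m+1)$ for $b\in S_0$, and then relabel the inputs so that $S'=[q]$.

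\emph{Step 1: nearly equal stems.} Keep only the $g^{13}$ components of $M$ given by Lemma~\ref{mix}. Delete $C$ and the nodes of all $P_a$ and $\Pi_a$, and open each remaining cycle. With at most $q-1$ further cuts, divide the resulting stretches into $q$ groups whose total sizes differ by at most one. There are at most $g^{39}$ stretches. Discard those with fewer than $4n^{0.8}$ nodes.

For each $a\in[q]$, chain together $P_a$, $\Pi_a$ and the stretches of group $a$. To pass from one stretch to the next, use a \emph{patch edge} from the last $n^{0.8}$ nodes of the former to the first $n^{0.8}$ nodes of the latter. Such an edge exists by Lemma~\ref{chords}(a). Remove the last $T$ nodes of each resulting path. This yields $q$ disjoint stems, each with at least
\[
k_*=(n_*-\ell)/q-n^{0.81}
\]
nodes. A node reachable from a short input reaches fewer than $T$ nodes, so these stems avoid all such nodes.

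\emph{Step 2: the digraphs $R$ and $R'$.} Form the union of $M^+-C$, the patch edges, and one longest path from each short input. Let $R$ be the part of this union that is reachable from $S$ within it. Each component of $M$ is either contained in $R$ or disjoint from it.

As long as some cycle of $M$ outside $R\cup C$ is reachable from $R$ in $G-C$, add to $R$ a shortest path to such a cycle, together with that cycle. Then grow a cyclic cactus $R'$ from $C$ in the same way, inside $G-R$.

Every cycle of $M$ that is reachable from $S$ now lies in $R$ or in $R'$. Otherwise, take a path from $S$ to a missing cycle. The part after its last node in $R\cup R'$ would allow one of the two processes to continue. Conversely, every node of $R\cup R'$ is reachable from $S$.

The reachable part of $M$ has $r$ nodes by Lemma~\ref{known}, since a larger reachable cover could replace it. Let $\beta$ be the total length of the added cycles of $R'$. Any cover of $R$ extends by the cycles of $R'$, so Lemma~\ref{known} also gives
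\begin{equation}\label{dim}
r(R)=r-\ell-\beta .
\end{equation}

\emph{Step 3: the hypotheses of Lemma~\ref{absorb}.} Use the initial parts of the $\Pi_a$ in (i). No patch edge enters them, they are not reachable from short inputs, and enlarging $R$ added no edge into an old node. So (i) holds.

A walk from an input to $z_a$ visits no node reachable from a short input. Before using a patch edge, it must run along at least $n^{0.8}>3L$ nodes of a stretch. Hence (ii) follows from Lemma~\ref{access}(c).

Consider the stems of Step 1 together with the longest paths from the short inputs. They show that the columns $A_R^te_a$ with $a\le q$, $t<k_*$, and $A_R^te_b$ with $b\in S_0$, $t<h_b$, are independent. The other columns of the short inputs vanish. Since $|\omega_a|\le L$, the scan lengths satisfy $k_b=h_b$ for $b\in S_0$, and $k_a\ge k_*-2L$ for $a\le q$.

Put $r'=r-\sum_{b\in S_0}h_b\le n_*$. By \eqref{dim}, $\sum_{a\le q}k_a=r'-\ell-\beta$. Comparing this sum with the lower bounds on its terms gives
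\begin{equation}\label{near}
\beta\le n^{0.82},\qquad |k_a-(r'-\ell)/q|\le n^{0.82}\quad(a\le q).
\end{equation}
Since $k_*\ge n^{0.99}$ and $n^{0.85}\le\ell\le n^{0.9}$, condition (iii) follows.

It remains to bound distances in $R'$. By Lemma~\ref{chords}(a), an edge leads from the last $n^{0.8}$ nodes of the first stem to some $y\in C$. Continue along any path of $R'$ from $y$, with $j$ nodes say. This gives disjoint stems with at least $qk_*-n^{0.8}+j$ nodes. By the maximality of $n_*$, we get $j\le2\ell$. So every node of $R'$ is within distance $3\ell$ from every node of $C$.

\emph{Step 4: exact division.} Choose integers $K_1,\dots,K_q$ that differ by at most one and sum to $r'$. Put $\ell_1=K_1-k_1-\beta$, and $\ell_a=K_a-k_a$ for $2\le a\le q$. These numbers sum to $\ell$. By \eqref{near}, each is at least $\ell/q-3n^{0.82}>0$.

Lemma~\ref{chords}(b), with $Q_4$ running once around $C$, provides in $G$ the edges required by Lemma~\ref{absorb}. Therefore
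\[
\gk\cC_k\ge\sum_{a\le q}\min(k,K_a)+\sum_{b\in S_0}\min(k,h_b)\qquad\text{for all }k .
\]
The $K_a$ differ by at most one and exceed every $h_b$. So the right side equals the right side of \eqref{upper}, and it first reaches $r$ at $k=\lceil r'/q\rceil$. \hfill$\square$

\begin{remark}
The formula in Theorem~\ref{main} needs only one assignment problem, for $r$, and longest paths in acyclic digraphs. Suppose that $m$ is fixed and $np\to\infty$. Comparison with a branching process of large mean shows that w.h.p.\ every input reaches $T$ nodes, and is therefore long. Then w.h.p.\ $\gk\cC_k=\min(mk,r)$ for all $k$, and $\mu=\lceil r/m\rceil$. This covers the model simulated in \cite{ZCLX}. The theorem is asymptotic, however, and its proof gives no useful error bound for small $n$.
\end{remark}

\section{Limits of tightness}

Theorem~\ref{main} does not extend to arbitrary numbers of inputs.

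\begin{theorem}\label{fail}
Let $G=G(n,1/n)$ and $m=\lfloor n^{1/3}\rfloor$. Then
\[
\liminf_{n\to\infty}\ \Pr(\mu\ge1.05\,\mul)>0 .
\]
\end{theorem}

The proof uses a cancellation that survives changes in path lengths. The existence of gaps between ranks and linkings is due to Poljak \cite{Pol92}. The following instance has a gap in the index itself.

\begin{example}\label{ex}
Take three paths $a_1\cdots a_{12}$, $b_1\cdots b_8$ and $c_1\cdots c_7$, with inputs $a_1,b_1,c_1$. Add the edges $(b_1,a_4)$ and $(c_7,a_9)$, and two shortcuts $(a_4,a_6)$ and $(a_6,a_9)$. After a diagonal similarity, the three paths have unit weights. Let the shortcuts have weights $\alpha$ and $\gamma$. Then
\[
A^8e_{a_1}=(e_{a_9}+\alpha e_{a_{10}})+\gamma(e_{a_{11}}+\alpha e_{a_{12}}).
\]
The columns $A^8e_{b_1}$, $A^7e_{c_1}$ and $A^8e_{c_1}$ are nonzero multiples of $e_{a_{11}}+\alpha e_{a_{12}}$, $e_{a_9}$ and $e_{a_{10}}$. So the $27\times27$ matrix $\cC_9$ is singular, and $\mu\ge10$.

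On the other hand, take the $23$ initial parts of the three paths that end at $a_1,\dots,a_8$, $b_1,\dots,b_8$ and $c_1,\dots,c_7$. Add the following four walks:
\begin{itemize}
\item from $c_1$ to $a_9$, and from $c_1$ to $a_{10}$;
\item from $a_1$ to $a_{11}$, using only the second shortcut;
\item from $b_1$ to $a_{12}$, using only the first shortcut.
\end{itemize}
At a node $a_i$, consider $i$ plus the number of remaining steps. This quantity is at most $8$ for the initial parts, and is $9$ or $10$ for the walks from $c_1$. For the walk to $a_{11}$, it is $9$ up to $a_6$ and $11$ from $a_9$ on. For the walk to $a_{12}$, it is $11$ at $a_4$ and $12$ afterwards. There are no collisions on the other two paths either. Hence $d(\cD_9)=27$ and $\mul=9$.
\end{example}

\noindent\textbf{Proof of Theorem~\ref{fail}.}
Let $\ell=\Gamma m$, where $\Gamma$ is a large constant integer. The constants in $O(m)$ below do not depend on $\Gamma$.

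In Example~\ref{ex}, replace each node by a \emph{block}, which is a path with $\ell$ nodes. Each edge now goes from the last node of one block to the first node of another. Move the head of the edge $(c_7,a_9)$ one step forward, and put self-loops at the ends of the blocks $a_{12}$ and $b_8$. The resulting digraph has three inputs, three nodes of out-degree two and six nodes of in-degree two. These nodes divide it into $15$ unbranched chains, counting the two loops.

A \emph{gadget} is obtained by inserting between $1$ and $m$ new nodes into each chain. There are $m^{15}$ choices of lengths. A gadget with $v$ non-input nodes has $v+6$ edges, and $v=27\ell+O(m)$.

\emph{Step 1: a gadget occurs.} Fix a copy $H$ of a gadget in the complete digraph on $X$ that meets $S$ exactly in its three inputs. Conditionally on $H\subseteq G$, we may write $G=H\cup G'$ with $G'$ distributed as $G(n,1/n)$. Call the nodes of $H\cup S$ \emph{roots}. A root is \emph{quiet} if, in $G'$, it starts no walk with $m$ edges and no walk of positive length that ends at a root.

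We use Harris's inequality \cite{Har}: decreasing events in a product space are positively correlated. Let $u_j$ be the probability that a given node starts a path with $j$ edges in $G'$. Conditioning on its out-neighbors and applying the inequality gives
\[
1-u_j\ge(1-u_{j-1}/n)^n\ge(1-u_{j-1}/2)^2 .
\]
Hence $u_j\le4/j$. The expected number of paths of any given length from a node is at most one. A root that is not quiet starts either a path with $m$ edges, or a shorter path followed by an edge to that path or to a root. This has probability at most $4/m+O(m\ell/n)=O(\Gamma/m)$. There are $O(\Gamma m)$ roots. By Harris's inequality, all are quiet with probability at least a constant $c(\Gamma)>0$.

On this event, $H$ is the subgraph induced by the nodes that are reachable from $S$ and can reach a cycle. So the events for different copies $H$ are disjoint. Each choice of lengths has $(1-o(1))m^3n^v$ embeddings, each present with probability $n^{-v-6}$. Each copy is counted a bounded number of times. Since $m^{18}\sim n^6$, the union of these events has probability bounded away from zero. Assume from now on that one of them occurs.

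\emph{Step 2: $\mul\le9\ell+O(m)$.} Let $c$ be a large absolute constant. For each walk of the linking in Example~\ref{ex}, with $t$ edges say, and each integer $u\in[cm,\ell-cm]$, take the walk in $H$ with $t\ell+u$ edges along the same route. If the original walk visits a node with $j$ steps remaining, the new one enters the corresponding block with $j\ell+u+O(m)$ steps remaining. So walks arising from different originals never collide. Walks arising from the same original follow one route at different times. This gives a linking of size $27\ell-O(m)$ in $\cD_{9\ell}$.

The nodes reachable from the other inputs lie outside $H$, and walks from these inputs have fewer than $m$ edges. Let $r_0$ be the generic reachable dimension for these inputs alone. By Lemma~\ref{known}, $d(\cD_{9\ell})\ge r_0+27\ell-O(m)$. In a reachable cover, all cycles lie in $H$, and each of the three stems starting in $H$ has at most $m$ nodes outside $H$. Hence $r\le r_0+27\ell+O(m)$.

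It remains to note that $d(\cD_k)$ increases strictly until it reaches $r$. Let $A_1,A_2,\dots$ be independent generic realizations of $A$. Then $d(\cD_k)$ is the dimension of
\[
\mathcal R_k(A_1,A_2,\dots)=\operatorname{im}[B,A_1B,\dots,A_1\cdots A_{k-1}B],
\]
because distinct linkings now give distinct monomials in the linking expansion of a minor \cite{MP}. We have $\mathcal R_{k+1}(A_1,A_2,\dots)=\operatorname{im}B+A_1\mathcal R_k(A_2,A_3,\dots)$. So generic equality of $\mathcal R_k$ and $\mathcal R_{k+1}$ persists for all larger $k$. Since $r-d(\cD_{9\ell})=O(m)$, the bound follows.

\emph{Step 3: $\mu\ge9.5\ell-O(m)$.} Let $H'$ be $H$ without its two cycles. No edge from a reachable node outside $H'$ enters $H'$. Restricting $\cC_k$ to the rows of $H'$ therefore shows that $\mu\ge\mu(H')$. The three main paths give $r(H')\ge27\ell-2$.

Work in $H'$, and denote its inputs by $a,b,c$. Let $z$ be the node at which the path from $c$ joins the path from $a$, and put $f_u=A^ue_z$. Then $f_u=0$ for $u\ge4\ell+O(m)$. The two shortcuts save $i=\ell+O(m)$ and $j=2\ell+O(m)$ steps. The routes to $z$ that use no shortcut have lengths
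\[
t_a=8\ell+O(m),\qquad t_b=6\ell+O(m),\qquad t_c=7\ell+O(m).
\]
Let $\alpha$ and $\gamma$ be the weights of the shortcuts divided by those of the paths they bypass. Let $u\ge c'm$, where $c'$ is a large absolute constant. Up to nonzero factors,
\begin{align*}
A^{t_a+u}e_a&=(f_u+\alpha f_{u+i})+\gamma(f_{u+j}+\alpha f_{u+i+j}),\\
A^{t_b+u+j}e_b&=f_{u+j}+\alpha f_{u+i+j},\qquad A^{t_c+u}e_c=f_u,\qquad A^{t_c+u+i}e_c=f_{u+i}.
\end{align*}
The formula for $b$ holds because $f_{u+2j}=0$ and its main path has length $8\ell+O(m)$.

Thus, for $t\ge8\ell+O(m)$, the column $A^te_a$ is spanned by columns of $b$ and $c$ with exponents at most $t+O(m)$. It follows that $\gk\cC_k\le8\ell+2k+O(m)$ in $H'$. Hence $\mu(H')\ge9.5\ell-O(m)$.

Since $9.5/9>1.05$, a sufficiently large $\Gamma$ completes the proof. \hfill$\square$

\section{Conclusions}

For directed Erd\H{o}s--R\'enyi networks with at most $n^\varepsilon$ dedicated inputs, placed independently of the edges, the linking bound is w.h.p.\ exact at every density and every horizon. In this range the SCOI has a closed form that can be evaluated in polynomial time. With about $n^{1/3}$ inputs at the critical density, the bound fails by a constant factor with probability bounded away from zero. Reversing all edges preserves the model, so both results hold for the structural observability index with dedicated sensors. We have not optimized $\varepsilon$. The supremum of the exponents for which Theorem~\ref{main} holds lies between $10^{-4}$ and $1/3$, and we leave its value open.

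\end{document}
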